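# Local Solutions to Inverse Problems with Few Queries to the Noise Covariance: The Price of Knowing Only k Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balancing principle of Bauer, Mathé and Pereverzev estimates a linear functional under colored Gaussian noise. Of the covariance it uses one variance for each of $M+1$ regularization parameters, where $M\sim\ln(1/\delta)$. We determine how far this number can be reduced when the data are fully available and the root mean square error is compared with their oracle error.

Suppose the noise bound is only known to grow by a factor between $1$ and $p$ per grid step. For fixed $k$, the least loss with $k$ linear queries to the covariance is then $p^{M/(2k+1)}$, up to powers of $M$.

For any subfamily of these one-sided bounds, a star number gives the expected number of queries required, up to a factor $O(\ln^3M)$ in that number and powers of $M$ in the loss. A loss polynomial in $M$ takes order $\sqrt{M/\ln M}$ expected queries for a power law with unknown level and exponent. It takes order $M/\ln M$ for a sum of two known power laws with unknown levels. The lower bounds need a mild non-degeneracy of the functional, and they cover Tikhonov regularization and spectral cut-off.

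**MSC Classification:** 47A52, 65J22, 62C20, 65Y20

**Keywords:** balancing principle, data functional strategy, colored noise, information complexity

## 1 Introduction

This paper answers the following question:

*How many numbers must one know about the noise covariance in order to adapt to unknown smoothness?*

As in [BMP05], we observe
$$y^\delta=Ax+\delta\xi$$
and wish to recover $L(x)=\langle l,x\rangle$. The operator $A:\mathcal X\to\mathcal Y$ acts between Hilbert spaces. The noise $\delta\xi$ is centered Gaussian with covariance $K^2$, so that $\delta\langle z,\xi\rangle$ has standard deviation $\|Kz\|$. In the notation of [BMP05], $K=\delta\mathbf K_\xi$.

The data functional strategy chooses among the estimates $\langle z_n,y^\delta\rangle$, $0\le n\le M$. A typical choice is $z_n=(\alpha_nI+AA^*)^{-1}Al$, with $\alpha_n$ decreasing geometrically. The balancing principle requires a bound $\|Kz_n\|\le\sigma(n)$. In [BMP05, Section 5.1] this bound comes from computing or estimating all $M+1$ norms. For moderately ill-posed problems the resulting root mean square error exceeds the oracle error by a factor $O(\sqrt M)$ [BMP05, Corollary 2.2].

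### 1.1 Probing the covariance

We call the evaluation of one linear functional of $K^2$ a *probe*. The main example is $\|Kz\|^2$. Our algorithms use only such probes, while our lower bounds allow arbitrary ones.

Suppose we know only that $1\le\sigma(n+1)/\sigma(n)\le p$. For fixed $k$, the best factor attainable with $k$ probes is $p^{M/(2k+1)}$, up to powers of $M$. If the steepest bound rises from $\delta$ to $1$ along the grid, so that $p^M=1/\delta$, this factor is
$$\delta^{-1/(2k+1)}.$$

More prior knowledge changes the picture. The table gives the expected number of probes needed for a factor polynomial in $M$, that is, polylogarithmic in $1/\delta$.

| Form of the bound $\sigma(n)$ | Probes |
|---|---|
| $ae^{bn}$, only one of $a,b$ unknown | $O(\ln^3M)$ |
| $ae^{bn}$, both unknown | $\asymp\sqrt{M/\ln M}$ |
| $a_0e^{b_0n}+a_1e^{b_1n}$, with $a_0,a_1$ unknown | $\asymp M/\ln M$ |
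| arbitrary | $\asymp M/\ln M$ |

Thus the count in [BMP05] can in general be improved only by a factor of order $\ln\ln(1/\delta)$. The two middle families both have two parameters, so the number of parameters does not determine the cost.

The lower bounds assume the non-degeneracy condition (H) below. They also depend on $\sigma$ being only an upper bound for the noise, as in conditions (5) and (14) of [BMP05].

### 1.2 Earlier work

For known noise, the price of adaptation for linear functionals is well understood [Lep90, GP00, CL05]. Unknown noise has been handled by repeated measurements [Bau10, HJP20], by bootstrap calibration [SW19], and by heuristic rules under structural noise conditions [KPP18]. We know of no earlier lower bound on the number of covariance values required.

Several of our tools come from other fields.

- The star number is a one-sided variant of a notion from active learning [HY15], whose scale-sensitive form appears in [FRSX21].
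- The leave-one-out argument in Theorem 3.1 follows [Cla95, KLMZ17]. Isolating a large coordinate by subsampling is standard in sparse recovery [IPW11].
- Lemma 3.3 is a relative of the lower bounds for adaptive sensing in [ACD13, PW13].
- The square root in the table reflects the rate of polygonal approximation of convex curves [Dud74].

### 1.3 Outline

- Section 2 fixes the model and gives two algorithms.
- Section 3 bounds the loss from above and below for any family of noise bounds.
- Section 4 evaluates these bounds for concrete noise models.
- Section 5 concludes.

## 2 The adaptive algorithms

### 2.1 Schemes and their loss

Fix $M\ge2$, $p>1$ and $z_0,\dots,z_M\in\mathcal Y$. Put
$$L_n=\langle z_n,y^\delta\rangle,\qquad \eta_n=\delta\langle z_n,\xi\rangle,\qquad u_n=\|Kz_n\|.$$
Let $\mathcal F_p$ be the set of positive sequences $\sigma(0),\dots,\sigma(M)$ with $1\le\sigma(n+1)/\sigma(n)\le p$. We say that $K$ *obeys* $\sigma$ if $u_n\le\sigma(n)$ for all $n$. The oracle error is
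$$\mathbf e(x,\sigma)=\min_n\big(\Phi_x(n)^2+\sigma(n)^2\big)^{1/2},\qquad \Phi_x(n)=\max_{n\le m\le M}|L(x)-\langle z_m,Ax\rangle|.$$
This is the quantity (9) of [BMP05] on the grid, with $\sigma=\delta/\Omega$ and without the normalization $\Phi\le1$.

A *scheme* sees all of $y^\delta$, makes probes, and returns an estimate $\hat L$. Each probe may depend measurably on the data, on earlier answers and on random numbers. Answers are exact.

For a non-empty family $\mathcal F\subset\mathcal F_p$, the *loss* of a scheme is the least $\Pi$ such that
$$\mathbb E|\hat L-L(x)|^2\le\Pi^2\,\mathbf e(x,\sigma)^2$$
for all $x\in\mathcal X$, all $\sigma\in\mathcal F$ and all $K$ obeying $\sigma$. For an integer $k\ge1$ we define:

- $\Pi_k(\mathcal F)$, the infimum of the loss over schemes that never make more than $k$ probes;
- $\overline\Pi_k(\mathcal F)$, the infimum over schemes that make at most $k$ probes in expectation on each such instance.

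Clearly $\overline\Pi_k\le\Pi_k$.

For the lower bounds we assume that there are $x_0,\dots,x_M\in\mathcal X$ with
$$L(x_n)=1,\qquad\langle z_m,Ax_n\rangle=\mathbf 1\{m\ge n\}.\tag{H}$$
This holds if $l,A^*z_0,\dots,A^*z_M$ are linearly independent.

For Tikhonov regularization it suffices that $l$ has non-zero components in $M+2$ different eigenspaces of $A^*A$. Indeed, a non-trivial combination of $1$ and the functions $\lambda/(\lambda+\alpha_n)$ has at most $M+1$ zeros. For spectral cut-off it suffices that each step adds a singular vector $v$ with $L(v)\ne0$, and then $x_n=v/L(v)$.

Under (H) we have $\overline\Pi_k\ge1$. To see this, take $x=\vartheta x_0$ and noise $N(0,\sigma(0)^2)\,Ax_0$. Then $\mathbf e(x,\sigma)=\sigma(0)$, and the task is to estimate a normal mean.

Both algorithms use
$$\kappa=4\sqrt{M\ln(2p)}.$$
Let $Z$ be the least number with $|\delta\langle z,\xi\rangle|\le Z\|Kz\|$ for all $z$ in the span of the $z_n$. Then $Z^2$ is chi-square with at most $M+1$ degrees of freedom. Since $s\le3e^{s/8}$,
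$$\mathbb E\,Z^2\mathbf 1\{Z>\kappa\}\le3e^{-\kappa^2/8}\,\mathbb Ee^{Z^2/4}\le3\,(2p)^{-2M}2^{(M+1)/2}\le p^{-2M}.$$
Put $R=p^MZ\mathbf 1\{Z>\kappa\}$. As $\sigma(M)\le p^M\sigma(0)$, we obtain for $K$ obeying $\sigma$
$$\mathbb ER^2\le1,\qquad\max_n|\eta_n|\le R\,\mathbf e(x,\sigma)\quad\text{on }\{Z>\kappa\}.\tag{1}$$
In the next two proofs $\mathbf e=\mathbf e(x,\sigma)$, and $n_*$ attains the minimum in its definition.

### 2.2 An algorithm with k probes

Let $d=\lceil M/(2k+1)\rceil$. Split $\{d+1,\dots,M\}$ into at most $k$ intervals with at most $2d$ elements each. Put $\zeta_n=z_n-z_{n-1}$ and $D_n=L_n-L_{n-1}$. For each interval $I$ make one probe, with signs taken from the data and $\operatorname{sgn}0=1$:
$$v_I=\Big\|K\sum_{m\in I}\operatorname{sgn}(D_m)\,p^{-m/2}\zeta_m\Big\|.$$
Keep the indices $1,\dots,d$. Keep $n\in I$ if $|D_n|>2\kappa v_Ip^{n/2}$. Return $\hat L=L_0+\sum_{n\text{ kept}}D_n$.

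**Theorem 2.1** *This scheme has loss at most $15\kappa M^2p^{\,d}$ on $\mathcal F_p$.*

**Proof.** Write $D_n=\theta_n+\varepsilon_n$, where $\varepsilon_n=\eta_n-\eta_{n-1}$. For $n>n_*$ we have $|\theta_n|\le2\mathbf e$. The difference $\hat L-L_{n_*}$ consists of the dropped terms with $n\le n_*$ and the kept terms with $n>n_*$.

For $m,n\in I$, the growth condition gives $p^{-m/2}\sigma(m)\le p^dp^{-n/2}\sigma(n)$. Since $\|K\zeta_m\|\le2\sigma(m)$, it follows that $v_Ip^{n/2}\le2Mp^d\sigma(n)$. A dropped term with $n\le n_*$ therefore satisfies $|D_n|\le4\kappa Mp^d\mathbf e$.

Now let $n>n_*$ be kept. If $Z>\kappa$, then $|D_n|\le(2+2R)\mathbf e$ by (1). If $Z\le\kappa$ and $n\le d$, then $|D_n|\le(2+2\kappa p^d)\mathbf e$.

It remains to treat $Z\le\kappa$ and $n\in I$. For every $m$,
$$\operatorname{sgn}(D_m)\varepsilon_m\ge|\varepsilon_m|-4\kappa\mathbf e.$$
For $m\le n_*$ this follows from $|\varepsilon_m|\le2\kappa\mathbf e$. For $m>n_*$, either the signs agree or $|\varepsilon_m|\le|\theta_m|\le2\mathbf e$.

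Multiply by $p^{-m/2}$ and sum over $I$. The left side is at most $\kappa v_I$, because $Z$ controls all sign patterns at once. Hence
$$|\varepsilon_n|\le\kappa v_Ip^{n/2}+4\kappa Mp^d\mathbf e\le\tfrac12|D_n|+4\kappa Mp^d\mathbf e,$$
and so $|D_n|\le12\kappa Mp^d\mathbf e$.

Altogether $|\hat L-L_{n_*}|\le M(12\kappa Mp^d+2R)\mathbf e$. Since $\mathbb E|L_{n_*}-L(x)|^2\le\mathbf e^2$, the claim follows from (1). ∎

### 2.3 Balancing with a surveyed bound

A *survey* is a randomized sequence of probes $\|K\sum_nw_nz_n\|$ that does not use the data. Call $\sigma\in\mathcal F$ *consistent* if
$$\Big\|K\sum_nw_nz_n\Big\|\le\sum_n|w_n|\sigma(n)$$
for each probe made so far. Let $h$ be the pointwise infimum of the consistent bounds. It is non-decreasing, and $h\le\sigma$ for every $\sigma\in\mathcal F$ that $K$ obeys.

The survey has *accuracy* $\tau\ge1$ if it ends with $u\le\tau h$ with probability at least $1/2$, whenever $K$ obeys a member of $\mathcal F$.

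**Proposition 2.2** *A survey with at most $q$ probes and accuracy $\tau$ yields $\overline\Pi_{2q+6}(\mathcal F)\le8\kappa\tau$.*

**Proof.** Run the survey and apply the balancing rule
$$J=\min\{j:\ |L_j-L_n|\le4\kappa\tau h(n)\text{ for all }n>j\}.$$
If $J=0$, accept it. Otherwise choose $n\ge J$ with $|L_{J-1}-L_n|>4\kappa\tau h(n)$. Probe $u_{J-1},u_J,u_n$, and accept if all three are at most $\tau h(n)$. On rejection, start again with new random numbers.

An attempt is accepted whenever $u\le\tau h$, so the expected number of probes is at most $2(q+3)$. Return $L_J$ from the accepted attempt.

If $J\le n_*$, then $|L_J-L(x)|\le|L_{n_*}-L(x)|+4\kappa\tau\mathbf e$.

If $J>n_*$ and $Z\le\kappa$, the three checks give
$$4\kappa\tau h(n)<|L_{J-1}-L_n|\le2\mathbf e+2\kappa\tau h(n).$$
Hence $|\eta_J|\le\kappa\tau h(n)\le\mathbf e$, and the error is at most $2\mathbf e$.

If $J>n_*$ and $Z>\kappa$, the error is at most $(1+R)\mathbf e$. By (1), the root mean square error is at most $(4\kappa\tau+4)\mathbf e$. ∎

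We shall also use random probes. Let the $g_n$ be independent and uniform on $[-1,1]$. Then
$$\mathbb P\Big(\Big\|K\sum_ng_nw_nz_n\Big\|<\epsilon\max_n|w_n|u_n\Big)\le\epsilon.\tag{2}$$
To see this, project onto the direction of the largest vector $w_nKz_n$ and condition on the other coefficients.

## 3 Error analysis under general noise bounds

### 3.1 Measuring a family through its stars

Let $t\ge1$. A *$t$-star of size $N$* in $\mathcal F$ consists of grid points $n_1<\dots<n_N$, heights $s_1,\dots,s_N>0$ and bounds $\sigma_1,\dots,\sigma_N\in\mathcal F$ such that
$$\sigma_i(n_j)\ge s_j\quad(j\ne i),\qquad\sigma_i(n_i)\le s_i/t.$$
Thus removing the noise at any one point permits a bound that is $t$ times smaller there. For $j<i$, monotonicity gives
$$s_j\le\sigma_i(n_j)\le\sigma_i(n_i)\le s_i/t.\tag{3}$$
The *star number* $N(\mathcal F,t)\ge1$ is the largest size of a $t$-star.

A star is *centered* if there is also $\sigma_0\in\mathcal F$ with $\sigma_0(n_j)\ge s_j$ for all $j$ and $\sigma_0(0)\le s_1/t$. By (3), deleting the first point of a star leaves a centered star.

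### 3.2 Bounding the loss from above

**Theorem 3.1** *Let $t\ge2$. There is an absolute constant $C_1$ such that*
$$\overline\Pi_k(\mathcal F)\le128\,\kappa(M+1)\,t\qquad\text{for }k\ge C_1N(\mathcal F,t)\ln^3M.$$

**Proof.** Put $N=N(\mathcal F,t)$, $\tau=16(M+1)t$ and $\ell=\lceil\log_2(48(M+1)^2)\rceil$. By Proposition 2.2 it suffices to construct a survey of accuracy $\tau$ with $O(N\ln^3M)$ probes.

*The survey.* First probe $\sum_ng_nz_n$. If the answer is zero, then almost surely $u=0$, and we stop. Otherwise the growth condition makes $h$ positive.

Then run $\lceil8\ln(2M+2)\rceil$ phases. In each phase, freeze the current $h$ and perform $128\ell N$ independent trials:

1. Choose $j$ uniformly from $\{1,\dots,\ell\}$. Put each grid point into a set $T$ independently with probability $2^{-j}$.
2. While $|T|>1$, split $T$ into two nearly equal halves $T'$. Probe $\sum_{n\in T'}z_n/h(n)$ for both, and retain the half with the larger answer.
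3. If a point $n$ remains, probe $u_n$.

The total number of probes is $O(N\ln^3M)$.

*A potential.* Put
$$r_n=\frac{u_n}{\tau h(n)},\qquad\omega_n=\min(1,r_n),\qquad\Psi=\sum_n\omega_n.$$
The weights never increase, and $\Psi<1$ implies $u\le\tau h$. Consider a phase that starts with $\Psi\ge1$. The set $H=\{n:\omega_n\ge1/(4M+4)\}$ has weight at least $3\Psi/4$. Let $\mu$ be the probability distribution on $H$ proportional to $\omega$.

*One trial.* Fix $n\in H$. There is $j\le\ell$ with
$$\frac{\omega_n}{12\Psi}<2^{-j}\le\frac{\omega_n}{6\Psi}.$$
Given this $j$ and $n\in T$, Markov's inequality shows that $\sum_{m\in T\setminus\{n\}}\omega_m<\omega_n/3$ with probability at least $1/2$. In that case these $\omega_m$ equal $r_m$, so $\sum_{m\in T\setminus\{n\}}r_m<r_n/3$. By the triangle inequality, the half containing $n$ wins every comparison.

A trial therefore returns $n$ with probability at least $\omega_n/(24\ell\Psi)\ge\mu(n)/(32\ell)$. We may thus regard each trial, with probability $1/(32\ell)$, as an independent sample from $\mu$. The waiting time for $2N$ such samples has mean $64\ell N$. With probability at least $1/2$, independently of their values, they all occur within the phase.

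*One phase.* Say that a set $S$ leaves $n$ *exposed* if some $\sigma\in\mathcal F$ satisfies $\sigma\ge u$ on $S$ and $\sigma(n)<u_n/t$.

Among any $2N+1$ points, those left exposed by the other $2N$ are distinct and form a $t$-star with heights $u$. There are thus at most $N$ of them. By exchangeability, $2N$ independent samples from $\mu$ leave exposed a set of expected $\mu$-measure at most $1/2$.

A point that is not exposed has new weight at most $t/\tau=1/(16M+16)$. Consequently the new potential satisfies
$$\mathbb E\Psi'\le\Psi-\tfrac12\cdot\tfrac12\cdot\tfrac34\Psi+\tfrac1{16}\le\tfrac78\Psi.$$
Each phase therefore reduces $\mathbb E[\Psi\mathbf 1\{\Psi\ge1\}]$ by the factor $7/8$. This expectation is at most $M+1$ initially, and hence at most $1/2$ at the end. ∎

### 3.3 Bounding the loss from below

The idea is to replace one noise component by a signal of the same size. The data cannot reveal the replacement, so the probes must detect it.

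Assume (H) and fix a centered $t$-star of size $N$. For $Y\in\mathbb R^N$ and $c\in[0,\infty)^N$ put
$$y(Y)=\sum_js_jY_jAx_{n_j},\qquad K_c^2=\sum_jc_js_j^2\,Ax_{n_j}\otimes Ax_{n_j}.$$
If the $Y_j\sim N(0,c_j)$ are independent, then $y(Y)$ is noise with covariance $K_c^2$. Every probe of $K_c^2$ is a linear function of $c$. Moreover,
$$\|K_cz_m\|^2=\sum_{n_j\le m}c_js_j^2,\qquad\mathbf e(0,\sigma_0)\le\frac{s_1}t,\qquad\mathbf e(\vartheta s_ix_{n_i},\sigma_i)\le\frac{s_i}t\tag{4}$$
for every real $\vartheta$.

Our first bound applies as soon as the star has one more point than there are probes.

**Theorem 3.2** *Assume (H). If $\mathcal F$ has a centered $t$-star of size $N=k+1$, then $\Pi_k(\mathcal F)\ge t\,(8N)^{-N-3}$.*

**Proof.** Consider a scheme with loss $\Pi\ge1$. Put
$$\Sigma=\Big\{c\ge0:\sum_jc_j\le\tfrac12\Big\},\qquad\rho=\frac1{4N^2},\qquad\epsilon=\min_i\frac{\sigma_i(n_i)^2}{2s_i^2}\le\frac1{2t^2}.$$
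By (4), for $c\in\Sigma$ the operator $K_c$ obeys $\sigma_0$, and it obeys $\sigma_i$ if $c_i\le\epsilon$.

In an auxiliary experiment, draw $c$ uniformly from $\Sigma$ and, independently, $Y$ uniformly from $[\rho,2\rho]^N$. Run the scheme on $y(Y)$ and $K_c$. Let $B=\{|\hat L|\le\rho s_1/2\}$ and
$$\chi=\Big(\frac{14}\rho\Big)^N\frac{32\,\Pi^2}{\rho^2t^2}.$$

A centered normal density with variance in $[\rho^2,1/2]$ is at least $e^{-2}/\sqrt\pi>1/14$ on $[\rho,2\rho]$. So the auxiliary law of $Y$ is at most $(14/\rho)^N$ times any product of such normal laws. We use this twice.

*All $c_j\ge\rho^2$.* Compare with the true model with $x=0$ and covariance $K_c^2$. By (4) and Markov's inequality, $B$ fails there with probability at most $4\Pi^2/(\rho t)^2$. Hence $\mathbb P(B^c\mid c)\le\chi$.

*One $c_i\le\epsilon$ and all other $c_j\ge\rho^2$.* Compare with the true model with covariance $K_c^2$ and $x=\vartheta s_ix_{n_i}$, where $\vartheta\sim N(0,\frac12-c_i)$. The data are then $y(Y)$ with $Y_i\sim N(0,\frac12)$.

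On $B\cap\{\rho\le Y_i\le2\rho\}$, either $|Y_i-\vartheta|>\rho/4$ or the error is at least $\rho s_i/4$. These events have probabilities at most $16\epsilon/\rho^2$ and $16\Pi^2/(\rho t)^2$. Hence $\mathbb P(B\mid c)\le\chi$.

*A chord of the simplex.* In the auxiliary experiment, fix $Y$ and the scheme's random numbers. After replacing redundant probes and adding further ones, we may assume that exactly $N-1$ linearly independent measurements of $c$ are made.

Given the answers, $c$ is uniform on a chord of $\Sigma$, of length at most $1$. Follow the chord in a direction in which $\sum_jc_j$ does not increase. It ends at a point with a zero coordinate, and all points within distance $\epsilon$ of that end have $\min_ic_i\le\epsilon$. Since the answers determine $B$,
$$\mathbb P\big(B,\ \min_ic_i\le\epsilon\big)\ge\epsilon\,\mathbb P(B).\tag{5}$$

The one- and two-dimensional marginal densities of $c$ are at most $2N$ and $4N^2$. The first case therefore gives
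$$\mathbb P(B)\ge1-2N^2\rho^2-\chi\ge\tfrac34-\chi.$$
The second case bounds the left side of (5) by
$$2N^2\epsilon\chi+4N^4\epsilon\rho^2=\epsilon\big(2N^2\chi+\tfrac14\big).$$
Thus $\chi\ge1/(5N^2)$, that is, $\Pi^2\ge t^2/\big(2560N^6(56N^2)^N\big)$. This implies the claim. ∎

The factor in Theorem 3.2 deteriorates for large $k$. A star that is larger by a constant factor avoids this. We need the following lemma.

**Lemma 3.3** *Let $X$ be standard normal in $\mathbb R^m$. Let $B$ be an event determined by at most $q$ adaptively chosen linear measurements of $X$. Write $Q_0(B)$ for its probability, and $Q_i(B)$ for its probability when $X_i$ is replaced by a constant $-D$, $D>0$. For $0<\gamma\le1/2$,*
$$\sum_{i=1}^mQ_i(B)\ge e^{-2\gamma D^2-2}\big(m\,Q_0(B)-2q/\gamma\big).$$

**Proof.** We may assume $q<m$, since otherwise the right side is not positive. We may also assume that there are exactly $q$ measurements and that they are orthonormal.

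Let $v\in\mathbb R^q$ be the vector of answers. Let $W=W(v)$ be the measurement matrix, with columns $w_i$. Put $\gamma_i=|w_i|^2$ and $\lambda_i=\langle w_i,v\rangle$. Then $\sum_i\gamma_i=q$ and $\sum_i\lambda_i^2=|v|^2$.

Each row of $W$ is determined by earlier answers. The successive conditional densities of the answers are therefore the same as for the fixed matrix $W(v)$. So $v$ is standard normal under $Q_0$. Under $Q_i$, on $\{\gamma_i<1\}$, its density is that of $N(-Dw_i,I-w_iw_i^T)$ evaluated at $v$. The ratio of the two densities is
$$(1-\gamma_i)^{-1/2}\exp\Big(-\frac{\gamma_iD^2+2D\lambda_i+\lambda_i^2}{2(1-\gamma_i)}\Big).$$
It is at least $e^{-2\gamma D^2-2}$ if $\gamma_i\le\gamma$ and $\lambda_i^2\le\gamma$. At most $(q+|v|^2)/\gamma$ indices violate one of these conditions, and this bound has $Q_0$-mean $2q/\gamma$. Sum over $i$ and integrate over $B$. ∎

**Theorem 3.4** *Assume (H) and let $t\ge2$. There are absolute constants $c_0>0$ and $C_0\in\mathbb N$ such that $N(\mathcal F,t)\ge C_0k$ implies $\overline\Pi_k(\mathcal F)\ge c_0t/\sqrt k$.*

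**Proof.** Take a centered star of size $N=C_0k-1$, with $C_0$ large. Consider a scheme with loss $\Pi$. We may assume $\Pi\le t/6$.

Let $c\in[0,3/4]^N$. By (3), the sum in (4) is at most $s_j^2$, where $j$ indexes its last non-zero term. So $K_c$ obeys $\sigma_0$, and it obeys $\sigma_i$ if $c_i=0$.

*The experiments.* Put $D=\sqrt{32\ln N}$. Let the $X_j$ be independent standard normal variables conditioned on $|X_j|\le D/2$, and set
$$c_j=\tfrac12+\frac{X_j}{2D}\in\big[\tfrac14,\tfrac34\big].$$
Given $c$, draw independent $Y_j\sim N(0,c_j)$. We run the scheme in $N+1$ experiments, all with the same data $y(Y)$.

- In experiment $0$, the covariance is $K_c^2$ and $x=0$.
- In experiment $i$, the entry $c_i$ in the covariance is replaced by $0$, and $x=Y_is_ix_{n_i}$.

Each experiment is a mixture of admissible instances. Let $B_i$ be the event that, in experiment $i$, the scheme stops within $8k$ probes and returns $|\hat L|\le s_1/2$. By (4) and Markov's inequality,
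$$\mathbb P(B_0)\ge\tfrac34,\qquad\mathbb P(B_i,\ 1\le Y_i\le2)\le4\Pi^2/t^2\quad(i\ge1).\tag{6}$$

*Decoupling the data from the covariance.* Let $\phi_s$ be the $N(0,s)$ density. Let $\pi_0>0$ be the minimum of $\phi_s(y)$ over $y\in[1,2]$ and $s\in[\frac14,\frac34]$. Given $(c,Y)$, put each $j$ into a set $S$ independently with probability $\pi_0\mathbf 1_{[1,2]}(Y_j)/\phi_{c_j}(Y_j)$.

Then $|S|$ is binomial with parameters $N$ and $\pi_0$. Given $j\in S$, the variable $Y_j$ is uniform on $[1,2]$, and $c_j$ is independent of it and has its original law.

Let $\mathcal G$ be generated by $S$, $Y$, $(c_j)_{j\notin S}$ and the scheme's random numbers. Given $\mathcal G$, the $X_j$ with $j\in S$ are still independent truncated normals. The probes are affine functions of them, and experiment $i\in S$ replaces $X_i$ by $-D$.

Removing the truncation changes any probability by at most $2Ne^{-D^2/8}=2N^{-3}$. We abort the scheme if it asks for more than $8k$ probes or receives an answer for which it is undefined. Lemma 3.3 with $q=8k$ and $\gamma=1/64$ gives
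$$\sum_{i\in S}\mathbb P(B_i\mid\mathcal G)\ge\frac{|S|\,\mathbb P(B_0\mid\mathcal G)-1024k}{e^2N}-\frac4{N^2}.$$

For large $C_0$, Chebyshev's inequality gives $\mathbb P(|S|<\pi_0N/2)\le1/4$, and so $\mathbb E[|S|\mathbf 1_{B_0}]\ge\pi_0N/4$. We may also assume $1024k\le\pi_0N/8$. Taking expectations and using (6), we obtain for large $C_0$
$$\frac{4N\Pi^2}{t^2}\ge\frac{\pi_0}{8e^2}-\frac4{N^2}\ge\frac{\pi_0}{100}.$$
Since $N\le C_0k$, the theorem follows. ∎

As $N(\mathcal F,t)\le M+1$, Theorems 3.1 and 3.4 combine as follows.

**Corollary 3.5** *Assume (H). For every non-empty $\mathcal F\subset\mathcal F_p$ and every $t\ge2$,*
$$\overline\Pi_k(\mathcal F)\ge c_0(M+1)^{-1/2}\,t\quad\text{if }k\le N(\mathcal F,t)/C_0,$$
$$\overline\Pi_k(\mathcal F)\le C_pM^{3/2}\,t\quad\text{if }k\ge C_1N(\mathcal F,t)\ln^3M,$$
*where $C_p$ depends only on $p$.*

**Remark 3.1** For spectral cut-off, each solution used in the lower bounds is a multiple of one singular vector, and the noise has independent Fourier coefficients. Knowing that $K$ is diagonal in the singular basis therefore does not help.

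## 4 Comparison of noise models

### 4.1 Noise of arbitrary color

**Theorem 4.1** *Assume (H). For all $M\ge2$ and $k\ge1$,*
$$\frac{p^{M/(2k+1)}}{p\,(8k+8)^{k+4}}\le\Pi_k(\mathcal F_p)\le15p\,\kappa M^2\,p^{M/(2k+1)}.$$

**Proof.** The upper bound is Theorem 2.1. For the lower bound let $d=\lfloor M/(2k+1)\rfloor$. If $d=0$, use $\Pi_k\ge1$. Otherwise put, for $1\le i\le k+1$,
$$n_i=(2i-1)d,\qquad s_i=p^{n_i/2},\qquad\sigma_i(n)=p^{\,n/2+|n-n_i|/2-d},$$
and let $\sigma_0(n)=s_1p^{\,n-d}$. These bounds belong to $\mathcal F_p$. Since $|n_i-n_j|\ge2d$ for $i\ne j$, they form a centered $p^d$-star. Theorem 3.2 completes the proof. ∎

### 4.2 Power laws and their sums

If the functional and the covariance satisfy conditions of power type, [BMP05, Proposition 3.2] gives a bound $\sigma(n)=ae^{bn}$. The factor $a$ describes the level of the noise, and $b$ its color.

If only one of them is unknown, the family is ordered pointwise. For $t\ge2$, any two bounds of a $t$-star cross, so such a family has star number $1$. By Theorem 3.1, $O(\ln^3M)$ expected probes then give loss $O(M^{3/2})$.

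Now fix $0\le b_0<b_1\le\ln p$ and consider
$$\mathcal F_{\rm pow}=\{ae^{bn}:a>0,\ b_0\le b\le b_1\},\qquad\mathcal F_{\rm sum}=\{a_0e^{b_0n}+a_1e^{b_1n}:a_0,a_1>0\}.$$

**Theorem 4.2** *Assume (H). There are $c,C>0$, depending only on $b_0,b_1,p$, such that for all $M\ge2$ and $k\ge1$*
$$M^{-C}e^{cM/k^2}\le\overline\Pi_k(\mathcal F_{\rm pow})\le M^Ce^{CM/k^2},$$
$$M^{-C}e^{cM/k}\le\overline\Pi_k(\mathcal F_{\rm sum})\le\Pi_k(\mathcal F_p)\le M^Ce^{CM/k}.$$

**Proof.** Put $\Delta=b_1-b_0$.

*Lower bounds.* Let $N=C_0k$, $d=\lfloor M/(N+1)\rfloor$ and $n_i=id$ for $1\le i\le N$.

For $\mathcal F_{\rm pow}$ take $s_i=e^{f(n_i)}$, where $f(n)=b_1n-\Delta n^2/(2M)$. Let $\ln\sigma_i$ be the affine function that agrees with $f$ at $n_i-d$ and $n_i+d$. Its slope lies in $[b_0,b_1]$. By concavity it is at least $f$ at all other $n_j$. At $n_i$ it lies below $f$ by $\Delta d^2/(2M)$. We obtain a star with $t=e^{\Delta d^2/(2M)}$.

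For $\mathcal F_{\rm sum}$ take $s_i=e^{(b_0+b_1)n_i/2}$ and
$$\sigma_i(n)=s_ie^{-\Delta d/2}\big(e^{b_0(n-n_i)}+e^{b_1(n-n_i)}\big).$$
For $j\ne i$ we have $\sigma_i(n_j)\ge s_je^{\Delta(|n_j-n_i|-d)/2}\ge s_j$. We obtain a star with $t=\frac12e^{\Delta d/2}$.

If $t\ge2$, then $d\ge M/(2N+2)$ and $k\le M$, and Theorem 3.4 gives the claim. If $t<2$, then $M/k^2$, respectively $M/k$, is bounded, and $\overline\Pi_k\ge1$ suffices.

*Upper bounds.* The bound for $\mathcal F_p$ is Theorem 2.1. It also covers $\mathcal F_{\rm pow}$ for $k<16$.

For $k\ge16$ put $r=\min(M+1,\lfloor(k-10)/6\rfloor)$. We construct a survey for $\mathcal F_{\rm pow}$ with at most $3r+2$ probes. In its analysis we may assume $u\ne0$.

Split the grid $G=\{0,\dots,M\}$ into at most $r$ intervals of diameter at most $M/r$. Put $\beta_i=b_1-i\Delta/r$ for $0\le i\le r$, and $\epsilon=1/(10M+10)$. We use the probes
$$P(\beta,I)=\Big\|K\sum_{n\in I}g_ne^{-\beta n}z_n\Big\|,$$
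with new coefficients $g_n$ each time.

Place a pointer on the first interval. For $i=0,\dots,r$, first probe $P(\beta_i,G)$. Then probe $P(\beta_i,I)$ at the pointer, and move the pointer to the right until
$$P(\beta_i,I)\ge\frac{\epsilon}{M+1}P(\beta_i,G).\tag{7}$$
Abort if the pointer leaves the grid. At most $3r+2$ probes are made. By (2), with probability at least $1/2$ they all satisfy
$$\epsilon\max_{n\in I}u_ne^{-\beta n}\le P(\beta,I)\le(M+1)\max_{n\in I}u_ne^{-\beta n}.$$
We work on this event.

Let $U(b)=\max_nu_ne^{-bn}$, and let $n(b)$ be the largest maximizer. It does not move left as $b$ decreases. The interval containing $n(\beta_i)$ passes (7) if probed, so the pointer never moves beyond it. The interval accepted in step $i$ contains a point $m_i$ with
$$u_{m_i}e^{-\beta_im_i}\ge\rho\,U(\beta_i),\qquad\rho=\epsilon^2/(M+1)^2.$$

Let $ae^{bn}$ be consistent, and choose $i\ge1$ with $\beta_i\le b\le\beta_{i-1}$. Put $m=m_{i-1}$ if $n(b)\le m_{i-1}$. Otherwise put $m=m_i$ if $n(b)\ge m_i$, and $m=n(b)$ in the remaining case. In each case
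$$u_me^{-bm}\ge\rho\,U(b).$$
Indeed, in the first two cases, changing the slope from $\beta_{i-1}$ or $\beta_i$ to $b$ can only favor $m$ over $n(b)$.

Moreover, $m$ lies in an interval $I$ probed in step $i$. Consistency gives
$$\epsilon\,u_me^{-\beta_im}\le P(\beta_i,I)\le(M+1)\,a\,e^{(b-\beta_i)m}e^{\Delta M/r^2}.$$
Hence $U(b)\le\tau a$ with $\tau=10^3(M+1)^6e^{\Delta M/r^2}$. This says that $u_n\le\tau ae^{bn}$ for all $n$. The survey therefore has accuracy $\tau$, and Proposition 2.2 applies because $2(3r+2)+6\le k$. ∎

For any fixed $\gamma>0$, a loss of at most $M^\gamma$ thus requires $k\ge c_\gamma\sqrt{M/\ln M}$ on $\mathcal F_{\rm pow}$. It requires $k\ge c_\gamma M/\ln M$ on $\mathcal F_{\rm sum}$ and on $\mathcal F_p$. Budgets of these orders give a loss polynomial in $M$, which establishes the table in Section 1.1.

## 5 Conclusion

The balancing principle of [BMP05] uses almost as little covariance information as possible. Under (H), without prior knowledge of the noise color, a polylogarithmic loss requires order $\ln(1/\delta)/\ln\ln(1/\delta)$ probes, and a fixed budget $k$ has the exact loss exponent $1/(2k+1)$. Prior knowledge helps to the extent that it excludes large stars. A single power-law bound reduces the count to its square root, while a sum of two restores the full count.

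We have not optimized the powers of $M$ in the loss, and we do not know how much of the factor $\ln^3M$ in Corollary 3.5 is necessary.

## References

[ACD13] E. Arias-Castro, E. Candès, and M. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory **59** (2013).

[Bau10] F. Bauer, *Applying Lepskij-balancing in practice*, arXiv:1008.0657 (2010).

[BMP05] F. Bauer, P. Mathé, and S. Pereverzev, *Local solutions to inverse problems in geodesy: the impact of the noise covariance structure upon the accuracy of estimation*, Preprint 2005-14, Institut für Numerische und Angewandte Mathematik, Göttingen, 2005.

[CL05] T. Cai and M. Low, *On adaptive estimation of linear functionals*, Ann. Statist. **33** (2005).

[Cla95] K. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM **42** (1995).

[Dud74] R. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974).

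[FRSX21] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu, *Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective*, Proc. COLT, 2021.

[GP00] A. Goldenshluger and S. Pereverzev, *Adaptive estimation of linear functionals in Hilbert scales from indirect white noise observations*, Probab. Theory Related Fields **118** (2000).

[HJP20] B. Harrach, T. Jahn, and R. Potthast, *Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution*, Numer. Math. **145** (2020).

[HY15] S. Hanneke and L. Yang, *Minimax analysis of active learning*, J. Mach. Learn. Res. **16** (2015).

[IPW11] P. Indyk, E. Price, and D. Woodruff, *On the power of adaptivity in sparse recovery*, Proc. FOCS, 2011.

[KLMZ17] D. Kane, S. Lovett, S. Moran, and J. Zhang, *Active classification with comparison queries*, Proc. FOCS, 2017.

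[KPP18] S. Kindermann, S. Pereverzyev Jr., and A. Pilipenko, *The quasi-optimality criterion in the linear functional strategy*, Inverse Problems **34** (2018).

[Lep90] O. Lepskiĭ, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990).

[PW13] E. Price and D. Woodruff, *Lower bounds for adaptive sparse recovery*, Proc. SODA, 2013.

[SW19] V. Spokoiny and N. Willrich, *Bootstrap tuning in Gaussian ordered model selection*, Ann. Statist. **47** (2019).
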